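# How Many Representations Does DeepIn Keep? Sharp Worst-Case Bounds in Terms of the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepIn places a square matrix $B$ in front of a neural network, applies the group lasso to the rows and columns of $B$ and the lasso to the network, and reports the number $\hat d$ of nonzero rows as the representation dimension. We ask how large this count can be when the rows span a space of dimension $r$. For any data, loss and depth, every global minimizer has $\hat d=O(r^2\log r)$, and $\hat d=O(r^{3/2}\log r)$ if the column penalty is absent. Both orders are attained, logarithm included. They occur in correctly specified least squares models with true dimension $r$, one hidden layer of rectified power units and Gaussian noise, when the tuning parameters tend to zero slowly enough in fixed proportions. In this regime no choice of proportions makes $\hat d$ consistent in general, and an explicit counterexample has true dimension seven. Finally, we change the penalty on the first-layer weights. Provided the row penalty is present, the count then always equals the rank. It is also strongly consistent in the same class of models, if the width is fixed and the tuning level is at least $\sqrt{\log n/n}$.

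*Keywords:* Group lasso, Multi-index model, Random polytope, Selection consistency, Vertex index

## 1 Introduction

A predictor is easier to interpret when it depends on a few linear combinations of its inputs. Tan, Liu and Lin (2026) propose to learn these combinations, and their number, by a method called DeepIn. It fits a network $g(BX)$ with a $d\times d$ matrix $B$. A group lasso removes rows of $B$, a second one removes columns, and an $\ell_1$ penalty prunes $g$. The number $\hat d$ of surviving rows estimates the minimal representation dimension $d_0$, and the subsequent inference assumes that the retained matrix has full row rank. Nonzero rows, however, need not be linearly independent. This raises a question: *if the selected rows span a space of dimension $r$, how many of them can there be?*

When both factors of a matrix product carry Euclidean penalties, there is no need for more than $r$. Fan et al. (2019) show that a group lasso on both factors induces a Schatten quasi-norm and is minimized by the singular value decomposition. Parkinson, Ongie and Willett (2023) use such quasi-norms to describe linear input layers under weight decay, and Bach (2008) studies rank consistency of the trace norm. At the other extreme, Bach, Mairal and Ponce (2008) penalize squared norms, with the $\ell_1$ norm on one factor. They find that one atom per row of the product is optimal, whatever the rank. The length of optimal nuclear representations between Banach spaces is studied by Pełczyński and Tomczak-Jaegermann (1988). The DeepIn penalty mixes $\ell_1$ and Euclidean norms without squaring them, and we know of no earlier bound on its row count in terms of the rank.

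Our approach is to view the rows of $B$ as generators of a symmetric polytope. An $\ell_1$-penalized layer sees $B$ only through this polytope, so an optimal $B$ is a cheapest way of enclosing its own rows. The exponents come from a comparison of two enclosures. A set of $m$ unit vectors in $\mathbb R^r$ encloses itself at row cost $m$, while an orthogonal basis of length $\sqrt r$ encloses it at row cost $r^{3/2}$. The latter is the order of the vertex index of the Euclidean ball, introduced and estimated by Bezdek and Litvak (2007). Their results concern the cost of an enclosure, whereas we need its number of vertices. The column penalty behaves like a Frobenius norm, and the comparison is then between $m$ and $r^2$. The logarithm appears because order $\log r$ length scales can be filled at once.

We prove upper bounds of order $r^{3/2}\log r$ without the column penalty and $r^2\log r$ with it, for all global minimizers. We then match both bounds in least squares models with one hidden layer and $d_0=r$, under the asymptotic regime of Condition 1 below. In these models DeepIn keeps at least $0.99$ rows per neuron of the true function. We also show that a Euclidean penalty on the incoming weights of each first-layer neuron removes the redundancy.

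Section 2 describes the estimator. Section 3 gives the bounds on $\hat d$, Section 4 treats the modified penalty, and Section 5 lists what remains open. All proofs are in the Supplementary Materials that follow.

**Notations.** We write $|\cdot|$ for the Euclidean norm, or for cardinality, and $[m]=\{1,\dots,m\}$. The rows of $B$, $W$ and $U$ are the row vectors $b_k$, $w_i$ and $u_i$, and $B_{[,j]}$ is a column. The number of nonzero rows of $B$ is $\nu(B)$, and $K(B)=\operatorname{conv}\{\pm b_k\}$. Positive constants $c,C$ may change between lines. They are absolute, except in Supplementary B and E, where they may depend on the model and on the limit point under discussion.

## 2 Method

Let $\mu=(\theta,B)$ and $f_\mu(x)=g_\theta(Bx)$, where $B\in\mathbb R^{d\times d}$ and $g_\theta$ is a feedforward network with first layer $z\mapsto\sigma(Wz+a)$. As in Tan, Liu and Lin (2026), $\sigma(z)=\max(z,0)^p$ for an integer $p\ge2$. Put
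$$
\rho_1(B)=\sum_k|b_k|,\qquad \rho_2(B)=\sum_j|B_{[,j]}|,\qquad \Omega=\lambda_1\rho_1+\lambda_2\rho_2 .
$$
We call $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ *admissible* if $\lambda_1,\lambda_2\ge0$, $\lambda_1+\lambda_2>0$ and $\lambda_3>0$, and we consider only such $\lambda$. A DeepIn estimator $\hat\mu$ is any global minimizer of
$$
\frac1n\sum_{i=1}^nL\big(f_\mu(X_i),Y_i\big)+\kappa_nP(\mu),\qquad P(\mu)=\Omega(B)+\lambda_3\|\theta\|_1. \tag{1}
$$
Here $\kappa_n>0$ is the overall tuning level and $\lambda$ gives the proportions. The selected dimension is $\hat d=\nu(\hat B)$.

**Definition 1.** A matrix $B$ is *tight* if $\Omega(B)\le\Omega(B')$ for every $B'$ of the same size with $K(B')\supseteq K(B)$.

Every $\hat B$ is tight. Indeed, $K(B')\supseteq K(\hat B)$ means that $\hat B=TB'$, where each row of $T$ has $\ell_1$ norm at most one. Replacing $(\hat W,\hat B)$ by $(\hat WT,B')$ preserves the function and does not increase the $\ell_1$ norm of any row of $\hat W$.

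Our asymptotic results use the following model.

**Condition 1.**

(i) The observations are independent copies of $(X,Y)$ with $Y=f_0(X)+\xi$. The support of $X$ is $[0,1]^d$, and $\xi$ is centered Gaussian and independent of $X$.

(ii) The target is $f_0(x)=\sum_{i=1}^m\gamma_i\,\sigma(u_ix+v_i)$ with $\gamma_i\ne0$ and $u_i\neq0$. The hyperplanes $H_i=\{x:u_ix+v_i=0\}$ are distinct, and each meets $(0,1)^d$.

(iii) The loss is squared error, and $g_\theta$ has one hidden layer of $N_n\ge m$ neurons. The law of $(X,Y)$ and $\lambda$ are fixed, while $\kappa_n\to0$ and $N_n\log n/(n\kappa_n)\to0$.

The minimal representation dimension $d_0$ is the least value of $\nu(B)$ over parameters that represent $f_0$. Under Condition 1 it equals the rank of the $m\times d$ matrix $U$; see Supplementary B. The number of relevant variables, $s_0$, is the number of nonzero columns of $U$.

## 3 The number of selected representations

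Set
$$
\zeta=3/2\ \text{ if }\lambda_2=0,\qquad \zeta=2\ \text{ if }\lambda_2>0 .
$$

**Theorem 1 (Upper bound).** *A tight matrix $B$ of rank $r\ge1$ satisfies $\nu(B)\le Cr^{\zeta}\log(2r)$. In particular, for any data, loss, depth and width, every global minimizer of (1) with $\operatorname{rank}\hat B=r\ge1$ satisfies*
$$
r\le\hat d\le Cr^{\zeta}\log(2r).
$$

The bound involves neither the ambient dimension nor the size of the network. The next result shows that it is reached even when the model is correctly specified and the sample size tends to infinity.

**Theorem 2 (Over-selection).** *There is an absolute constant $r_0$ such that the following hold for all $r\ge r_0$ and $p\ge2$.*

*(1) There is a target with $d_0=s_0=r$ and $m\ge cr^{3/2}\log r$ neurons such that, for every $d\ge m$ and every admissible $\lambda$, Condition 1 implies*
$$
\liminf_{n\to\infty}\hat d\ \ge\ 0.99\,m\quad\text{almost surely}. \tag{2}
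$$

*(2) For every admissible $\lambda$ with $\lambda_2>0$, there is a target with $d_0=r$ and $m\ge cr^2\log r$ neurons such that, for every $d\ge\max(m,s_0)$, Condition 1 implies (2). If $\lambda_2\ge r\lambda_1$, one can take $s_0=r$.*

*In both cases, almost surely every limit point of $\hat B$ has rank exactly $r$.*

The limiting rank is therefore correct, and only the count is wrong. In part (1), a single target defeats all proportions of the tuning parameters, and the number of representations exceeds the number of relevant variables. The surplus rows have nonzero limits, so truncating rows at a threshold that tends to zero does not remove them.

**Corollary 1 (Sharp order).** *Fix an admissible $\lambda$ and $r\ge r_0$. Over all dimensions, data sets, architectures and tuning levels, the largest value of $\hat d$ at a global minimizer with $\operatorname{rank}\hat B\le r$ lies between $cr^\zeta\log r$ and $Cr^\zeta\log r$.*

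Thus any positive weight on the variable selection penalty raises the worst-case exponent from $3/2$ to $2$.

Our proof gives a very large $r_0$, but the failure already occurs in small dimension. Take the Sylvester–Hadamard matrix of order eight, delete its constant column, and change the sign of one remaining column. Let $u_1,\dots,u_8$ be the resulting rows divided by $\sqrt7$ and padded with zeros.

**Theorem 3 (An explicit example).** *Let $f_0(x)=\sum_{i=1}^8\sigma(u_ix)$, so that $d_0=7$. For every $d\ge8$, $p\ge2$ and admissible $\lambda$, Condition 1 implies that almost surely $\hat d\ge8$ for all large $n$.*

Theorem 1 of Tan, Liu and Lin (2026) asserts selection consistency under assumptions listed in their supplement and further conditions, one of which is an inequality on the fitted parameters. We have not checked those hypotheses for our examples. Theorems 2 and 3 show that its conclusion can fail in correctly specified models of fixed dimension with fixed signal strength.

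## 4 Selection consistency under a modified penalty

The redundancy arises because the $\ell_1$ norm of a neuron's incoming weights is not rotation invariant. Define the *modified estimator* by replacing the part $\sum_j\|w_j\|_1$ of $\|\theta\|_1$ in (1) with $\sum_j|w_j|$, where $w_j$ is the incoming weight vector of first-layer neuron $j$. All other penalties are unchanged.

**Theorem 4 (Dimension consistency).** *Let $\lambda$ be admissible with $\lambda_1>0$.*

*(1) For any data, loss, depth and width, every modified estimator has pairwise orthogonal rows in $\hat B$, and*
$$
\hat d=\operatorname{rank}\hat B=\operatorname{rank}(\hat W\hat B).
$$

*(2) Under Condition 1, with $N_n$ constant and $\kappa_n\ge\sqrt{\log n/n}$, the modified estimator almost surely has $\hat d=d_0$ for all large $n$.*

Part (2) needs no incoherence or irrepresentable condition, and the network may have more neurons than the target. It covers the targets of Theorems 2 and 3. It concerns the dimension only, and makes no claim about variable selection.

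## 5 Conclusion

In the worst case, the row count of DeepIn exceeds the rank $r$ of its matrix by a factor of order $r\log r$, or $\sqrt r\log r$ without the column penalty. Changing one norm in the first layer makes the two numbers agree.

Our results concern global minimizers, and we have not studied which solutions gradient methods reach. The asymptotic statements are proved for one hidden layer and fixed proportions $\lambda$; deeper networks and proportions that degenerate with $n$ remain open. It is also open whether $\operatorname{rank}\hat B$ in Theorem 1 can be replaced by $\operatorname{rank}(\hat W\hat B)$ when both group penalties are present.

---

# Supplementary Materials

We use the following tail bounds (Laurent and Massart, 2000, Lemma 1). If $Z\sim\chi^2_D$ and $x>0$, then
$$
\Pr\big(Z<D-2\sqrt{Dx}\big)\le e^{-x},\qquad \Pr(Z>2D+3x)\le e^{-x}. \tag{3}
$$

## A Proof of Theorem 1

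Let $b_1,\dots,b_h$ be the nonzero rows of $B$ and $E$ their span. Put $\chi=\mathbf 1\{\lambda_2>0\}$ and $y_j=|B_{[,j]}|$. For $z\in E$ define
$$
Q(z)=\frac{\lambda_2}{2}\sum_{j:\,y_j>0}\frac{z_j^2}{y_j},\qquad \phi(z)=\lambda_1|z|+Q(z).
$$
Vectors in $E$ vanish wherever $y_j=0$. By concavity of the square root, every $B'$ with rows in $E$ satisfies
$$
\Omega(B')-\Omega(B)\le\sum_k\phi(b_k')-\sum_k\phi(b_k). \tag{A.1}
$$

For $t\in\{2^i:i\in\mathbb Z\}$, let $h_t$ be the number of rows with $t/2<\phi(b_k)\le t$. Give $E$ the inner product norm
$$
\|z\|_t^2=\lambda_1^2|z|^2/t^2+Q(z)/t .
$$
Then $\phi(z)\le t$ implies $\|z\|_t\le1$, and $\phi(z)\le t(\|z\|_t+\chi\|z\|_t^2)$ for all $z\in E$.

Take a singular value decomposition of the surjection $\mathbb R^h\to(E,\|\cdot\|_t)$ given by
$$
w\mapsto\sum_kw_kb_k=\sum_{l=1}^r\varsigma_l(t)\langle o_l,w\rangle e_l ,
$$
with the singular values in decreasing order. Call $l$ *large* if $\varsigma_l(t)>2\sqrt h$, *small* if $\varsigma_l(t)<1/(32r^2)$, and *active* otherwise. Let $s_t$ be the number of active indices. Since $\|z\|_{t/2}^2\ge2\|z\|_t^2$, the min–max principle gives $\varsigma_l(t/2)\ge\sqrt2\,\varsigma_l(t)$. Each index is therefore active for at most $1+2\log_2(64r^2\sqrt h)$ values of $t$. As $r\le h$,
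$$
\sum_ts_t\le Cr\log(2h). \tag{A.2}
$$

Fix $t$ such that at least $r$ of the $h$ rows satisfy $\phi(b_k)\le t$. Form $B'$ by deleting all these rows and inserting $4\sqrt{s_t}\,e_l$ for each active $l$ and $e_l/(8r)$ for each small $l$. At most $r$ rows are inserted, so they fit in the vacated positions.

We claim that $K(B')\supseteq K(B)$. Write a deleted row as $\sum_lx_le_l$. Then $\sum_lx_l^2\le1$ and $|x_l|\le\varsigma_l(t)$.

- Its large part is the image of $\sum_{l\text{ large}}(x_l/\varsigma_l)o_l$. This vector has Euclidean norm at most $1/(2\sqrt h)$, hence $\ell_1$ norm at most $1/2$. So the large part lies in $\frac12K(B)$.
- Its active part lies in $\frac14K(B')$, because $\sum_{l\text{ active}}|x_l|\le\sqrt{s_t}$.
- Its small part lies in $\frac14K(B')$, because $8r\sum_{l\text{ small}}|x_l|\le1/4$.

The support functions $\psi,\psi'$ of $K(B),K(B')$ thus satisfy $\psi\le\max\{\psi',(\psi+\psi')/2\}$. Hence $\psi\le\psi'$, which proves the claim.

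Tightness and (A.1) now give
$$
h_t\,t/2\le t\,s_t\big(4\sqrt{s_t}+16\chi s_t\big)+t/4 .
$$
If $h_t\ge1$, then $h_t/2-1/4\ge h_t/4$. So in all cases $h_t\le80\,r^{\zeta-1}s_t$. The values of $t$ that we excluded account for fewer than $r$ rows in total. By (A.2), $h\le Cr^\zeta\log(2h)$. This first gives $h\le Cr^{2\zeta}$, and substituting that bound in the logarithm completes the proof. ∎

## B The large-sample limit

Assume Condition 1 and write $f_\mu(x)=c_0+\sum_jc_j\sigma(w_jBx+a_j)$. In this section $\|w\|$ is the $\ell_1$ norm for DeepIn and the Euclidean norm for the modified estimator. The *cost* of neuron $j$ is $|c_j|+\|w_j\|+|a_j|$. Put
$$
\alpha=\frac p{p+1}\in[2/3,1),\qquad k_p=(p+1)p^{-\alpha},\qquad \omega_i=\lambda_3k_p|\gamma_i|^{1/(p+1)} .
$$
Consider the problem
$$
\text{minimize}\quad F(W,B)=\Omega(B)+\sum_{i=1}^m\omega_i\big(\|w_i\|+|v_i|\big)^\alpha\quad\text{subject to }WB=U, \tag{B.1}
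$$
and let $P^*$ be its infimum.

**Lemma 1.** *The least penalty of a parameter representing $f_0$ on $[0,1]^d$ is $P^*$. Almost surely, every subsequence of estimators has a further subsequence that converges entrywise, after reordering neurons, to a parameter $\mu$ with $f_\mu=f_0$ and $P(\mu)=P^*$. This $\mu$ has $c_0=0$ and exactly $m$ nonzero neurons, one with each hyperplane $H_i$. Its matrix $B$ is the second component of a minimizer of (B.1).*

*Proof.* The arithmetic–geometric mean inequality gives
$$
\min\{x+y:\ x,y\ge0,\ xy^p=G\}=k_pG^{1/(p+1)}. \tag{B.2}
$$
By rescaling each neuron, any feasible $(W,B)$ therefore yields a representation of $f_0$ with $m$ neurons and penalty $F(W,B)$.

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm. Half-spaces cut at most $(n+1)^{d+1}$ subsets from $n$ points. So for any network $f$ with at most $2N_n$ neurons, the vector $(f(X_i))_{i\le n}$ lies in one of at most $(n+1)^{2N_n(d+1)}$ subspaces of dimension at most $1+2N_n\binom{d+p}{p}$. These subspaces depend only on the design. By (3) and the Borel–Cantelli lemma, almost surely for all large $n$ and all such $f$,
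$$
|\langle\xi,f\rangle_n|\le C\iota_n\|f\|_n,\qquad \iota_n=\sqrt{N_n\log n/n}. \tag{B.3}
$$
Writing $\hat f=f_{\hat\mu}$ and comparing with the representations above, we obtain
$$
\|\hat f-f_0\|_n^2+\kappa_nP(\hat\mu)\le\kappa_nP^*+C\iota_n\|\hat f-f_0\|_n. \tag{B.4}
$$
Since $\kappa_n\to0$ and $\iota_n^2/\kappa_n\to0$, it follows that $\|\hat f-f_0\|_n\to0$ and $\limsup P(\hat\mu)\le P^*$.

Order the neurons by decreasing cost. The matrix $\hat B$ is bounded and the $j$th neuron has cost $O(1/j)$, so this neuron contributes $O(j^{-p-1})$ uniformly on the cube. A diagonal argument gives an entrywise limit $\mu$, possibly with countably many neurons, such that $\hat f\to f_\mu$ uniformly. Fatou's lemma gives $P(\mu)\le P^*$. Almost surely the empirical law of $X$ converges weakly to a law of full support, so $f_\mu=f_0$ on the cube.

Now let $\mu$ be any parameter of finite penalty with $f_\mu=f_0$. Let $I_i$ be the set of neurons with $(w_jB,a_j)=s_j(u_i,v_i)$ for some $s_j\ne0$. Choose a point of $H_i\cap(0,1)^d$ that lies on none of the countably many other hyperplanes of the two networks. At this point, compare the jumps of the $p$th derivatives of $f_\mu$ and $f_0$ in the direction normal to $H_i$. The one-sided derivatives may be taken term by term, because $\sum_j|c_j|(|w_jB|+|a_j|)^p<\infty$. This gives
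$$
\gamma_i=\sum_{j\in I_i}c_js_j^p\operatorname{sign}(s_j).
$$
In particular, each $u_i$ lies in the row space of $B$. Since any basis of the row space of $U$ is feasible, $d_0=\operatorname{rank}U$.

Let $w_i^*$ be a solution of $wB=u_i$ of least norm. By (B.2), a neuron $j\in I_i$ costs at least
$$
k_p\big(|c_j||s_j|^p\big)^{1/(p+1)}\big(\|w_i^*\|+|v_i|\big)^\alpha .
$$
The function $G\mapsto G^{1/(p+1)}$ is strictly subadditive, so $P(\mu)\ge F(W^*,B)\ge P^*$. Equality forces each $I_i$ to be a singleton, all other neurons and $c_0$ to vanish, and $(W^*,B)$ to solve (B.1). ∎

The function $\nu$ is lower semicontinuous. Hence a lower bound on $\nu(B)$ for all minimizers of (B.1) is an almost sure lower bound on $\liminf\hat d$. The proof of Lemma 1 does not use that $B$ is square, only that (B.1) is feasible.

## C Enclosing a Gaussian polytope

In this section $r$ is sufficiently large, $r\le m\le r^3$, and $\varepsilon=r^{-1/100}$. The matrix $U\in\mathbb R^{m\times r}$ has independent standard normal entries, and $U_S$ consists of its rows in $S\subseteq[m]$. For $J\subseteq[r]$ put $|z|_J^2=|J|^{-1}\sum_{j\in J}z_j^2$. For a matrix, $\|\cdot\|_J^2$ is the sum of $|\cdot|_J^2$ over its rows.

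A *configuration* consists of a set $J$ with $|J|\ge r/3$, a set $S\subseteq[m]$, numbers $t_i\in[\varepsilon,1]$ for $i\in S$, and matrices $W\in\mathbb R^{S\times h}$ and $B\in\mathbb R^{h\times r}$ with $h\le m$ and $\|w_i\|_1\le1/t_i$. Write $\ell_k=|b_k|_J$. Call $k$ *long* if $\ell_k>r^{1/8}$, and *short* otherwise. Define
$$
\eta_i=t_i\sum_{k\text{ long}}|w_{ik}|,\qquad D_i=\frac9r\sum_{k\text{ long}}\log\coth\frac{r\,t_i^2}{28800\,\ell_k^2}.
$$

The first lemma says that, for factorizations of bounded size, $U_S$ is almost as hard to approximate as a matrix with $|S|$ orthonormal rows. Its proof uses unbiased rounding in the spirit of Maurey (see Pisier, 1981) and a union bound weighted by code lengths, as in Barron and Cover (1991). Union bounds against enclosures of random polytopes go back to Gluskin (1981).

**Lemma 2.** *With probability at least $1-2r^{-m}$, every configuration with $\sum_k\ell_k\le2m$ satisfies*
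$$
\|U_S-WB\|_J^2\ \ge\ |S|-h-\sum_{i\in S}\big(\eta_i/3+D_i\big)-Cmr^{-0.12}.
$$

*Proof.* The *pattern* of a configuration records $J$, $S$, $h$, the set of long indices, the integers $\lceil\ell_k\rceil$ for long $k$, and the integers $\lceil1/t_i\rceil$. There are at most $r^{5m}$ patterns. A pattern determines the numbers
$$
\tau_{ik}=r^{-1/4},\quad\delta_{ik}=r^{-1/2}\quad(k\text{ short}),\qquad
\tau_{ik}=\frac1{30\lceil1/t_i\rceil},\quad\delta_{ik}=\frac{\tau_{ik}}{\lceil\ell_k\rceil^2}\quad(k\text{ long}).
$$
In both cases $\delta_{ik}\ell_k^2\le\tau_{ik}$. For $v\in\delta_{ik}\mathbb Z$ put
$$
\Lambda_{ik}(v)=r\tau_{ik}|v|+\log\coth(r\tau_{ik}\delta_{ik}/2).
$$
Summing a geometric series gives $\sum_ve^{-\Lambda_{ik}(v)}=1$. For a matrix $V$ with entries $v_{ik}\in\delta_{ik}\mathbb Z$, set
$$
x_1=6m\log r+\sum_{i,\ k\text{ short}}\Lambda_{ik}(v_{ik}),\qquad x_2=x_1+\sum_{i,\ k\text{ long}}\Lambda_{ik}(v_{ik}).
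$$
Let $\Pi_1$ be the orthogonal projection of $\mathbb R^S$ onto the span of the short columns of $V$, and $\Pi_1+\Pi_2$ the projection onto the span of all its columns. Then $\operatorname{rank}\Pi_1\le h$. Also $\operatorname{rank}\Pi_2$ is at most the number of long indices, which is at most $2mr^{-1/8}$.

For a fixed projection $\Pi$, the variable $|J|\,\|\Pi U_S\|_J^2$ is chi-squared with $|J|\operatorname{rank}\Pi$ degrees of freedom. By (3), the inequalities
$$
\|(I-\Pi_1)U_S\|_J^2\ge|S|-h-2\sqrt{3mx_1/r},\qquad \|\Pi_2U_S\|_J^2\le4mr^{-1/8}+9x_2/r
$$
fail with probabilities at most $e^{-x_1}$ and $e^{-x_2}$. The first inequality depends only on the short columns, so we sum its failure probability over those columns alone. We sum the second over all $V$, and then sum both over patterns. Outside an event of probability $2r^{-m}$, all patterns, all $V$ and all $B$ therefore satisfy
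$$
\|U_S-VB\|_J^2\ge\|(I-\Pi_1-\Pi_2)U_S\|_J^2\ge|S|-h-2\sqrt{3mx_1/r}-4mr^{-1/8}-9x_2/r. \tag{C.1}
$$

Fix such a $U$ and a configuration. Round each $w_{ik}$ independently to one of its two neighbors $v_{ik}$ in $\delta_{ik}\mathbb Z$, with $\mathbb Ev_{ik}=w_{ik}$. Then $\mathbb E|v_{ik}|=|w_{ik}|$ and $\operatorname{Var}v_{ik}\le\delta_{ik}|w_{ik}|$, so
$$
\mathbb E\|U_S-VB\|_J^2\le\|U_S-WB\|_J^2+\sum_{i,k}\tau_{ik}|w_{ik}| .
$$
The short indices contribute at most $r^{-1/4}m/\varepsilon=mr^{-0.24}$ to the last sum. Similarly,
$$
\mathbb Ex_1\le6m\log r+mr^{0.76}+m^2\log\coth(r^{1/4}/2)\le2mr^{0.76}.
$$
For long $k$ we have $t_i/60\le\tau_{ik}\le t_i/30$ and $\lceil\ell_k\rceil\le2\ell_k$. Hence
$$
\sum_{i,\ k\text{ long}}\tau_{ik}|w_{ik}|+\frac9r\,\mathbb E(x_2-x_1)\le\sum_{i\in S}\big(\eta_i/3+D_i\big).
$$
Taking expectations in (C.1), with Jensen's inequality for the square root, proves the lemma. ∎

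The next result says that a Gaussian polytope is nearly its own cheapest enclosure, and that an enclosure with fewer generators costs more. The constant one in front of $\sum_it_i^q$ is what allows many scales to be treated at once.

**Proposition 1.** *There is an absolute constant $c_*\in(0,1]$ such that the following holds on the event of Lemma 2. Let $q\in\{1,2\}$. Consider a configuration with $U_S=WB$ in which every interval $[s,2s]$ contains $t_i$ for at most $c_*r^{1+q/2}$ indices $i$. Then*
$$
\sum_{k=1}^h\ell_k^q\ \ge\ \sum_{i\in S}t_i^q+\varepsilon^q\,(|S|-h)_+-mr^{-1/10}.
$$

*Proof.* The right side is at most $2m$. We may therefore assume $\sum_k\ell_k^q\le2m$, which implies $\sum_k\ell_k\le2m$ because $h\le m$.

For $s\in[0,1]$ put $S_s=\{i\in S:t_i>s\}$ and $z_k=\sum_{i\in S_s}|w_{ik}|$. Let $\mathcal H$ consist of all long indices and those short indices with $\ell_kz_k\ge1$. Put $y_i=\sum_{k\notin\mathcal H}|w_{ik}|\ell_k$, so that
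$$
\Big|u_i-\sum_{k\in\mathcal H}w_{ik}b_k\Big|_J\le y_i .
$$
Apply Lemma 2 to the set $\{i\in S_s:y_i\le1\}$ and the rows of $B$ in $\mathcal H$. This restriction leaves $\eta_i$ and $D_i$ unchanged. Use $y_i^2\le y_i$ on that set and $1\le y_i$ on the rest of $S_s$. Since $\sum_{i\in S_s}y_i=\sum_{k\notin\mathcal H}\ell_kz_k$, we obtain
$$
|S_s|\le\sum_{k\text{ short}}\min(1,\ell_kz_k)+\sum_{i\in S_s}\big(\eta_i/3+D_i\big)+\Delta, \tag{C.2}
$$
where $\Delta=Cmr^{-0.12}$ also absorbs the number of long indices.

For $s>0$ and $z\geq0$ we have
$$
\min(1,\ell z)\le sz+(1-s/\ell)_+,
$$
where the last term is zero if $\ell=0$. This is clear for $\ell\le s$. For $\ell>s$, the right side is a convex combination of $\ell z$ and $1$. Moreover, $\sum_{k\text{ short}}z_k\le\sum_{i\in S_s}(1-\eta_i)/t_i$. So (C.2) gives
$$
\sum_{i\in S_s}\Big[1-\frac s{t_i}+\eta_i\Big(\frac s{t_i}-\frac13\Big)-D_i\Big]\le\sum_{k\text{ short}}\Big(1-\frac s{\ell_k}\Big)_++\Delta .
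$$
Integrate over $(0,1)$ against $q(q+1)s^{q-1}\,ds$. On $(0,t)$, the functions $1$ and $s/t$ have integrals $(q+1)t^q$ and $qt^q$. Since $q-(q+1)/3\ge1/3$,
$$
\sum_{i\in S}t_i^q\big(1+\eta_i/3-3D_i\big)\le\sum_{k\text{ short}}\ell_k^q+3\Delta .
$$
Next, (C.2) at $s=0$, together with $\varepsilon\le t_i$, gives
$$
\varepsilon^q(|S|-h)_+\le\sum_{i\in S}t_i^q(\eta_i/3+D_i)+\Delta .
$$
Adding the last two inequalities cancels the terms in $\eta_i$:
$$
\sum_{i\in S}t_i^q+\varepsilon^q(|S|-h)_+\le\sum_{k\text{ short}}\ell_k^q+4\sum_{i\in S}t_i^qD_i+4\Delta. \tag{C.3}
$$

It remains to bound the terms in $D_i$ by the long rows. The function $\log\coth(x^2/28800)$ grows logarithmically as $x\to0$ and decays faster than any power as $x\to\infty$. It is therefore at most $Cx^{-q}\min(x^{1/2},x^{-1/2})$. Put $x_{ik}=t_i\sqrt r/\ell_k$. Summing over dyadic ranges of $t_i$ gives
$$
4\sum_{i\in S}t_i^qD_i\le\frac Cr\sum_{k\text{ long}}\Big(\frac{\ell_k}{\sqrt r}\Big)^q\sum_{i\in S}\min\big(x_{ik}^{1/2},x_{ik}^{-1/2}\big)\le Cc_*\sum_{k\text{ long}}\ell_k^q .
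$$
Choose $c_*$ so that the last constant $Cc_*$ is at most one. Since $4\Delta\le mr^{-1/10}$ for large $r$, (C.3) proves the proposition. ∎

## D Proofs of the lower bounds

Throughout this section $v_i=0$. If a column of $U$ is zero, the same column of every minimizing $B$ in (B.1) is zero, since otherwise erasing it would lower $\Omega$. We omit these columns.

### D.1 Proof of Theorem 2

We first prove part (1), and part (2) under the assumption $\lambda_2\ge r\lambda_1$.

*Step 1: the target.* Put $M=\lfloor c_*r^{3/2}/17\rfloor$ in part (1) and $M=\lfloor c_*r^2/17\rfloor$ in part (2). Let $L=\lfloor(\log_2r)/200\rfloor$ and $m=ML$. Choose $\gamma_i>0$ so that $\gamma_i^{1/(p+1)}$ takes each of the values $2,4,\dots,2^L$ exactly $M$ times.

Fix $U\in\mathbb R^{m\times r}$ of rank $r$ in the event of Lemma 2, such that no two rows are parallel, every row has entries of both signs, and $|u_i|\le\sqrt r(1+r^{-1/4})$ for all $i$. A Gaussian matrix has all these properties with probability tending to one. The target satisfies Condition 1(ii) with $d_0=s_0=r$, and it does not depend on $\lambda$. Every minimizing $B$ has only $r$ nonzero columns and satisfies $WB=U$, so it has rank $r$. By Lemma 1, it remains to show that $\nu(B)>0.99m$.

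*Step 2: one row per neuron.* Put $A_2=\lambda_2r$. Put $A_1=\lambda_1\sqrt r$ in part (1) and $A_1=0$ in part (2). Let $\beta\in(0,\infty)^m$ minimize
$$
\Phi(t)=A_1\|t\|_1+A_2\|t\|_2+\sum_i\omega_it_i^{-\alpha}.
$$
The pair $B=\operatorname{diag}(\beta)U$, $W=\operatorname{diag}(\beta)^{-1}$, padded with zeros, is feasible because $d\ge m$. It satisfies
$$
\rho_1(B)\le(1+r^{-1/4})\sqrt r\,\|\beta\|_1,\qquad \rho_2(B)\le\sqrt r\,\|B\|_F\le(1+r^{-1/4})\,r\|\beta\|_2 .
$$
In part (2), $\lambda_1\rho_1(B)\le2\sqrt m\,r^{-3/2}A_2\|\beta\|_2\le r^{-1/4}A_2\|\beta\|_2$. So in both parts
$$
P^*\le(1+2r^{-1/4})\,\Phi(\beta). \tag{D.1}
$$

Define probability weights $\pi_{qi}=\beta_i^q/\|\beta\|_q^q$. Stationarity of $\Phi$ at $\beta$ gives
$$
\alpha\omega_i\beta_i^{-\alpha}=\sum_{q=1}^2A_q\|\beta\|_q\,\pi_{qi},\qquad \Phi(\beta)=\Big(1+\frac1\alpha\Big)\sum_{q=1}^2A_q\|\beta\|_q. \tag{D.2}
$$
The first identity reads $\alpha\omega_i=A_1\beta_i^{1+\alpha}+A_2\beta_i^{2+\alpha}/\|\beta\|_2$. Thus $\log\omega_i$ is a function of $\log\beta_i$ with slope between $1$ and $3$. It follows that $\max_i\beta_i/\min_i\beta_i\le r^{1/200}$. Since $48^3<2^{17}$, any interval $[s,48s]$ contains $\beta_i$ for at most $17M$ indices.

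Replacing $(\omega,W,B,\beta)$ by $(s^{1+\alpha}\omega,W/s,sB,s\beta)$ multiplies both $F$ and $\Phi$ by $s$. We may therefore assume $\max_i\beta_i=1/3$. For large $r$, we then have $[\beta_i/8,3\beta_i]\subseteq[\varepsilon,1]$ for every $i$.

*Step 3: fewer rows cost more.* Let $(W,B)$ be feasible with $h\le0.99m$ nonzero rows. Discard the zero rows of $B$ and the corresponding columns of $W$, which does not increase $F$. Put
$$
x_i=\beta_i\|w_i\|_1,\qquad S=\{i:x_i\le8\},\qquad t_i=\beta_i\min(1/x_i,3)\,\mathbf 1\{i\in S\}.
$$
For $i\in S$ we have $t_i\in[\beta_i/8,3\beta_i]$ and $\|w_i\|_1\le1/t_i$. Any interval $[s,2s]$ with $s>0$ contains $t_i$ for at most $17M$ indices. So Proposition 1 applies to each $q$ with $A_q>0$.

Let $J_1=[r]$, and let $J_2$ index the $\lfloor r/2\rfloor$ columns of $B$ of smallest norm. Put $E_q=(\sum_k|b_k|_{J_q}^q)^{1/q}$. Then $\rho_1(B)=\sqrt rE_1$. Let $y_-\le y_+$ be the mean column norms of $B$ over $J_2$ and over its complement. Since $E_2^2$ is the mean squared column norm over $J_2$,
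$$
E_2^2\le y_-y_+\le\Big(\frac{y_-+y_+}2\Big)^2\le\Big(\frac{\rho_2(B)}r\Big)^2 .
$$
Together with (D.2), this gives
$$
F(W,B)\ge\sum_{q=1}^2A_q\|\beta\|_q\,G_q,\qquad G_q=\frac{E_q}{\|\beta\|_q}+\frac1\alpha\sum_i\pi_{qi}x_i^\alpha. \tag{D.3}
$$

Fix $q$ with $A_q>0$ and put $g=\varepsilon^q(|S|-h)_+$. By Proposition 1 and $\|t\|_q^q+g\le2m$,
$$
E_q+(mr^{-1/10})^{1/q}\ge(\|t\|_q^q+g)^{1/q}\ge\|t\|_q+\tfrac13\,g\,m^{1/q-1}.
$$
Divide by $\|\beta\|_q$, which lies in $[\varepsilon m^{1/q},m^{1/q}]$, and apply Jensen's inequality to $\|t\|_q/\|\beta\|_q$:
$$
\frac{E_q}{\|\beta\|_q}\ge\sum_i\pi_{qi}\frac{t_i}{\beta_i}+\frac{\varepsilon^2(|S|-h)_+}{3m}-r^{-0.04}.
$$
For $i\in S$ we have $t_i/\beta_i+x_i^\alpha/\alpha\ge1+1/\alpha$, because $1/x+x^\alpha/\alpha$ is least at $x=1$ and $3\ge1+1/\alpha$. For $i\notin S$ we have $x_i^\alpha/\alpha\ge1/\alpha+\log8\ge2+1/\alpha$. Finally, $\pi_{qi}\ge\varepsilon^2/m$. Therefore
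$$
G_q\ge1+\frac1\alpha+\frac{\varepsilon^2}{3m}\big[(|S|-h)_++m-|S|\big]-r^{-0.04}\ge1+\frac1\alpha+\frac{r^{-0.02}}{300}-r^{-0.04}.
$$
For $r$ beyond an absolute constant, this exceeds $(1+2r^{-1/4})(1+1/\alpha)$. By (D.1)–(D.3), $F(W,B)>P^*$. So every minimizer has more than $0.99m$ nonzero rows.

*Step 4: arbitrary $\lambda_2>0$.* Choose a positive integer $R$ with $\sqrt R\lambda_2\ge r\lambda_1$. Replace the matrix $U$ of part (2) by $\tilde U=R^{-1/2}(U,\dots,U)$, with $R$ blocks. Suppose that $W\tilde B=\tilde U$, where $\tilde B=(B^{(1)},\dots,B^{(R)})$. Then $B=R^{-1/2}\sum_lB^{(l)}$ satisfies $WB=U$ and $\nu(B)\le\nu(\tilde B)$. The Cauchy–Schwarz and triangle inequalities give
$$
\rho_1(\tilde B)\ge\rho_1(B),\qquad\rho_2(\tilde B)\ge\sqrt R\,\rho_2(B), \tag{D.4}
$$
with equality when the blocks coincide. A minimizer for $\tilde U$ thus yields a minimizer for $U$ with proportions $(\lambda_1,\sqrt R\lambda_2,\lambda_3)$. By Step 3, $\nu(\tilde B)>0.99m$.

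A minimizer must also give equality in the second part of (D.4). The $j$th columns of its blocks are then nonnegative multiples of one vector. Since $W$ maps them all to the same nonzero vector, they coincide. Hence $\operatorname{rank}\tilde B=r$. ∎

### D.2 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, use the $r$-variable target of part (1) with $R=1$ if $\lambda_2=0$. Otherwise use the $r$-variable target of part (2), with $R$ as in Step 4. Generate the response from this target at $Z$, uniform on $[0,1]^r$, and take the covariate $X=R^{-1/2}(Z,\dots,Z,0,\dots,0)$ in dimension $d\ge\max(m,Rr)$.

In the notation of Step 4, $\tilde BX=BZ$. By (D.4), problem (1) reduces to the same problem with covariate $Z$, a $d\times r$ matrix $B$, and proportions $(\lambda_1,\sqrt R\lambda_2,\lambda_3)$. Choose the noise, width and $\kappa_n$ as in Condition 1. By Lemma 1 and Step 3, almost surely the minimizers of the reduced problem have more than $0.99m$ nonzero rows for all large $n$. Splitting one of them into $R$ equal blocks gives a global minimizer of (1) with the same row count and rank at most $r$. ∎

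### D.3 Proof of Theorem 3

The $u_i$ are pairwise nonparallel and have entries of both signs, so Condition 1(ii) holds. The columns of the $8\times7$ matrix $U$ sum to zero. A Hadamard matrix of order eight has determinant $\pm8^4$ and inverse entries $\pm1/8$. So every $7\times7$ minor of $U$ has absolute value $8^3/7^{7/2}$.

The weights $\omega_i$ are equal. Hence $\min_{s>0}F(W/s,sB)$ is a strictly increasing function of the scale-invariant product $\Omega(B)M_\alpha(W)$, where
$$
M_\alpha(W)=\Big(\frac18\sum_{i=1}^8\|w_i\|_1^\alpha\Big)^{1/\alpha}.
$$
For $B=U$ and $W=I$, this product is $8\lambda_1+\sqrt{56}\,\lambda_2\le8(\lambda_1+\lambda_2)$.

Now let $WB=U$ with $B$ of size $7\times7$. Rescale so that $|\det B|=8^3/7^{7/2}$. Then every $7\times7$ minor of $W$ is $\pm1$. Hadamard's inequality, for rows and for columns, and the arithmetic–geometric mean inequality give
$$
\min\{\rho_1(B),\rho_2(B)\}\ge7|\det B|^{1/7}=\sqrt7\cdot8^{3/7}>6.45 .
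$$

Put $y_i=\|w_i\|_1^{2/3}$. By Hadamard's inequality, any seven of the $y_i$ have product at least $1$, hence sum at least $7$. Each column of $W=UB^{-1}$ sums to zero, so it equals half its $\ell_1$ norm times a convex combination of differences of standard basis vectors. Incidence matrices of directed graphs are totally unimodular. Multilinearity of the determinant therefore gives $\prod_k(\|W_{[,k]}\|_1/2)\ge1$, and so $\sum_iy_i^{3/2}=\sum_k\|W_{[,k]}\|_1\ge14$.

If $\max_iy_i\ge9/4$, then $\sum_iy_i\ge37/4$. Otherwise $\sum_iy_i\ge\frac23\cdot14>37/4$. Since $\alpha\ge2/3$,
$$
M_\alpha(W)\ge M_{2/3}(W)\ge(37/32)^{3/2}>1.243 .
$$
As $6.45\times1.243>8$, no minimizer of (B.1) has seven nonzero rows. Fewer than seven is infeasible. Lemma 1 completes the proof. ∎

## E Proof of Theorem 4

*Part (1).* We use only that $(W,B)$ minimizes $\Omega(B)+\lambda_3\sum_j|w_j|$ among pairs with the same product. For orthogonal $O$, the change $(W,B)\mapsto(WO^\top,OB)$ affects only $\rho_1$. With $G=(BB^\top)^{1/2}$,
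$$
\rho_1(B)=\sum_k|Ge_k|\ge\operatorname{tr}G=\|B\|_* ,
$$
where $\|\cdot\|_*$ is the nuclear norm. Equality holds exactly when $G$ is diagonal, and some rotation achieves it. Since $\lambda_1>0$, the rows of $B$ are orthogonal, and $\nu(B)=\operatorname{rank}B$.

Projecting the rows of $W$ onto the column space of $B$ preserves $WB$ and shortens every row that it changes. So the row space of $W$ lies in the column space of $B$. Conversely, let $\Pi$ project onto the row space of $W$. Replacing $B$ by $\Pi B$ preserves $WB$ and does not increase $\rho_2$ or any singular value. If $\Pi B\ne B$, some singular value decreases, and a further rotation lowers the penalty. The two spaces therefore coincide. It follows that $\operatorname{rank}(WB)=\operatorname{rank}B$, and that $W_{[,k]}=0$ whenever $b_k=0$.

*Part (2).* By Lemma 1, it suffices to show that $\hat d=d_0$ eventually along any subsequence with $\hat\mu\to\mu$ as in that lemma. The limit has minimal penalty, so the argument of part (1) applies to it. Thus $\nu(B)=\operatorname{rank}(WB)=d_0$.

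We first prove that, for large $n$,
$$
P^*\le P(\hat\mu)+C\|\hat f-f_0\|_n. \tag{E.1}
$$
Obtain $\mu'$ from $\hat\mu$ by deleting the neurons, the rows of $B$ and the columns of $W$ that vanish in $\mu$. Let $T_n$ be the total cost of the deleted neurons plus the total norm of the deleted rows. A deleted neuron contributes at most a constant times the $(p+1)$th power of its cost. A deleted row $\hat b_k$ contributes at most $C|\hat W_{[,k]}||\hat b_k|$, and $\hat W_{[,k]}\to0$. Hence
$$
P(\mu')\le P(\hat\mu)-\min(\lambda_1,\lambda_3)\,T_n,\qquad\|f_{\mu'}-\hat f\|_\infty\le o(1)\,T_n. \tag{E.2}
$$

Put $e=\|f_{\mu'}-f_0\|_n$ and $s_i=(c_i'/c_i)^{1/p}$ for $i\le m$, so that $s_i\to1$. For a scalar $z_0$ and affine functions $z_1,\dots,z_m$, define $\Psi(z)=z_0+\sum_ic_i\sigma(z_i)$. Then $f_0=\Psi(z)$ and $f_{\mu'}=\Psi(z')$, where
$$
z=\big(0,\,(w_iBx+a_i)_i\big),\qquad z'=\big(c_0',\,(s_i(w_i'B'x+a_i'))_i\big)\to z .
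$$
Since $p\ge2$, the map $\Psi$ is differentiable into $C([0,1]^d)$. Its derivative at $z$ sends $\dot z$ to $\dot z_0+\sum_ipc_i(z_i)_+^{p-1}\dot z_i$. If this function vanishes, comparing its polynomial pieces on the two sides of $H_i$ shows that $\dot z_i=0$ for each $i\ge1$, and then $\dot z_0=0$. The derivative is therefore injective, and its empirical Gram matrix converges to a positive definite matrix. So the coefficients of $z'-z$ are at most $Ce$ for large $n$.

Let $A$ be the matrix with rows $w_iB/s_i$. It has rank $d_0$ and lies within $Ce$ of $W'B'$. The factors $W'\in\mathbb R^{m\times d_0}$ and $B'\in\mathbb R^{d_0\times d}$ converge to matrices of rank $d_0$. Using pseudoinverses, put $B''=(W')^+A$ and $W''=A(B'')^+$. Then $B''-B'=(W')^+(A-W'B')=O(e)$. So $B''$ has rank $d_0$ and the same row space as $A$. Consequently $W''B''=A$, and $W''-W'=(A-W'B'')(B'')^+=O(e)$.

The parameter with matrices $W'',B''$, biases $a_i/s_i$, outer weights $c_i'$ and zero intercept represents $f_0$ and lies within $Ce$ of $\mu'$. Since $P$ is Lipschitz, $P^*\le P(\mu')+Ce$. Combining this with (E.2) proves (E.1).

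Insert (E.1) into (B.4). Since $\iota_n\le C\kappa_n$, we get $\|\hat f-f_0\|_n\le C\kappa_n$.

Finally, suppose that $b_k=0$ but $\hat b_k\ne0$. Replace $\hat b_k$ by $(1-s)\hat b_k$, with $0<s<1$. The fitted function changes by a network $\varphi$ with at most $2N_n$ neurons, and $\|\varphi\|_\infty\le Cs|\hat W_{[,k]}||\hat b_k|$. By (B.3) and the bound on $\|\hat f-f_0\|_n$, the empirical loss rises by at most $C\kappa_n\|\varphi\|_n+\|\varphi\|_n^2$. The penalty term falls by at least $\kappa_n\lambda_1s|\hat b_k|$. Optimality of $\hat\mu$, with $s\to0$, gives $\lambda_1\le C|\hat W_{[,k]}|$. This is impossible for large $n$, because $\hat W_{[,k]}\to0$. So $\hat B$ eventually has the same zero rows as $B$, and $\hat d=d_0$. ∎
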